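\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\begin{center}
\textbf{\LARGE An Elementary Proof of the Validity of a Monotonicity Test for Continuous Treatments}

\vspace*{5mm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Hsu, Huber, Lee and Liu test monotonicity of an average dose-response function by combining countably many moment inequalities with double debiased machine learning. Their proof of asymptotic size control and consistency rests on functional limit theorems for the estimated moments and for a multiplier bootstrap. We give a short, self-contained proof from second-moment bounds and the central limit theorem for i.i.d.\ random vectors. Consistency follows from a nonrandom bound on the critical value. For size control, one truncation argument treats the statistic and its bootstrap version together. We also show by example that four regularity conditions implicit in the original argument cannot be dropped.
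\end{abstract}

\section{Introduction}

When a treatment is continuously distributed, its effect is usually summarized by the mean potential outcome as a function of the dose; see \cite{HI}. \cite{HHLL}, HHLL hereafter, propose a test of whether this function is monotonic. They express the hypothesis as countably many moment inequalities and estimate the moments by double debiased machine learning (DML). They then compare a Cram\'er-von Mises statistic with a multiplier bootstrap critical value based on generalized moment selection (GMS).

Their main result, Theorem 3.1, states that the test controls asymptotic size and is consistent against fixed alternatives. Its proof controls the estimated moments uniformly in their index. The functional central limit theorem of \cite{Pollard} is applied to three remainder processes and to the leading term, using manageability and VC properties. For conditional weak convergence of the bootstrap process, and for the passage from these limits to size and power, the reader is referred to the arguments for Lemma 4.1 and Theorem 5.1 of \cite{Hsu}.

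In this paper, we prove the whole theorem, including those last two steps, without empirical process theory. The proof rests on three observations. First, the bootstrap moments are studentized, so Markov's inequality bounds the critical value by a constant. Consistency of the test then needs only one consistently estimated violated moment. Second, the statistic is a sum of squares with summable weights. A variance bound for each moment therefore controls the estimation error and the tail of the sum, and no maximal inequality is required. Third, the statistic and its bootstrap version have the same form, with multiplier $1$ in one case and $U_i$ in the other. A single finite-dimensional, unconditional limit thus serves for both.

Our paper draws on several strands of the literature. The conditional variance calculation under cross-fitting is that of \cite{CCDDHNR}, and our remainder decomposition regroups that of HHLL. Closest in method are \cite{LC} and \cite{Esc}, who analyze cross-fitted estimators in a Hilbert norm and base inference on weak convergence in Hilbert space. \cite{FSa} and \cite{FSe} give general theories for testing convex restrictions in such spaces. We borrow the use of a Hilbert norm but none of these results. Proving a conditional limit by means of two independent replicates is an idea of \cite{Hoeffding}; see \cite{BK} for the bootstrap. The GMS critical value and the role of its slack constant $\eta$ come from \cite{AS}. Our contribution is to reduce HHLL's theorem to these elementary devices. Like that theorem, and unlike the size results of \cite{AS}, our result concerns a fixed distribution of the data.

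Section \ref{hyp} sets out the hypothesis. Section \ref{test} describes the test and states the theorem. Section \ref{ex} gives examples on the regularity conditions, and Section \ref{con} summarizes. The Appendix contains the complete proof.

\section{Monotonicity and Moment Inequalities}\label{hyp}

We observe i.i.d.\ copies $Z_i=(Y_i,T_i,X_i)$, $i=1,\dots,n$, of an integrable outcome $Y=Y(T)$, a dose $T$ and covariates $X$. The covariates may be infinite-dimensional, so an estimator may use more of them as $n$ grows. As in HHLL, $\mu(t)=E[Y(t)]$ is continuous on the dose range of interest, normalized to $[0,1]$. The hypothesis is
\begin{align*}
H_0:~\mu\text{ is non-decreasing on }[0,1],
\end{align*}
and $H_1$ is its negation. Let $\gamma(t,x)=E[Y|T=t,X=x]$, let $p(t,x)$ be the conditional density of $T$ given $X=x$, and put $\lambda=1/p$.

\begin{assumption}[Weak Unconfoundedness]\label{Aunc}
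$Y(t)\perp T\mid X$ for every $t$.
\end{assumption}

As usual, this is understood to apply to the conditional distributions that define $\gamma$, so that $\gamma(t,X)=E[Y(t)|T=t,X]=E[Y(t)|X]$.

Let $\cL$ be the countable set of triples $\ell=(t_1,t_2,q^{-1})$ with $q\in\{2,3,\dots\}$, $t_1>t_2$ and $qt_1,qt_2\in\{0,\dots,q-1\}$. For $\ell\in\cL$, define
\begin{align*}
w_\ell(t)&=1(t\in[t_2,t_2+q^{-1}])-1(t\in[t_1,t_1+q^{-1}]),\qquad
\nu(\ell)=\int_0^1w_\ell(s)\mu(s)\,ds,\\
g_i(\ell)&=\int_0^1w_\ell(s)\gamma(s,X_i)\,ds+w_\ell(T_i)\lambda(T_i,X_i)\{Y_i-\gamma(T_i,X_i)\}.
\end{align*}

\begin{lemma}\label{Lid}
Let Assumption \ref{Aunc} hold and let $p$ be bounded away from zero. Then $E[g_i(\ell)]=\nu(\ell)$. Moreover, $H_0$ holds if and only if $\nu(\ell)\le0$ for all $\ell\in\cL$.
\end{lemma}

This is HHLL's reformulation of $H_0$, which builds on \cite{HLS} and \cite{HS}. We reprove it in Appendix \ref{appA}.

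\section{Size and Power of the DML Test}\label{test}

We first recall the test. Fix $K\ge2$, $\epsilon>0$, $0<\eta<\alpha<1$, and weights $Q(\ell)>0$ with $\bar Q=\sum_\ell Q(\ell)<\infty$. For a function $f$ on $\cL$, write $f_+=\max\{f,0\}$ and $\|f\|_Q^2=\sum_\ell Q(\ell)f(\ell)^2$.

\begin{enumerate}[{Step} 1.]
\item (Cross-fitting) Take disjoint groups $I_1,\dots,I_K\subset\{1,\dots,n\}$ whose sizes satisfy $n_k/n\to1/K$. Sums over $i$ run over their union, and
$\En[f_i]=K^{-1}\sum_kn_k^{-1}\sum_{i\in I_k}f_i$.
The estimators $\hat\gamma_k$ and $\hat\lambda_k=1/\hat p_k$ are computed from the observations outside $I_k$.

\item (Moments) For $i\in I_k$ and grid points $s_m=m/M$, let
\begin{align*}
\hat g_i(\ell)=\frac1M\sum_{m=1}^Mw_\ell(s_m)\hat\gamma_k(s_m,X_i)+w_\ell(T_i)\hat\lambda_k(T_i,X_i)\{Y_i-\hat\gamma_k(T_i,X_i)\}.
\end{align*}
Put $\hat\nu=\En[\hat g_i]$, $\hat\phi_i=\hat g_i-\hat\nu$, $\hat\sigma^2=\En[\hat\phi_i^2]$ and
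$\hat\sigma_\epsilon(\ell)=\max\{\hat\sigma(\ell),\epsilon\hat\sigma(\ell_0)\}$, where $\ell_0=(1/2,0,1/2)$.\footnote{HHLL list the two intervals of $\ell_0$ in the opposite order, which gives the same variance. The test may be defined arbitrarily when $\hat\sigma(\ell_0)=0$. By Lemma \ref{Llin}, the probability of this event tends to zero.}

\item (Decision) With multipliers $U_i$, define
\begin{align*}
&\widehat\Phi^u=n^{-1/2}\sum_iU_i\hat\phi_i,
&&\hat\psi=-B_n\cdot1(\sqrt n\,\hat\nu/\hat\sigma_\epsilon<-a_n),\\
&\widehat T=\big\|(\sqrt n\,\hat\nu/\hat\sigma_\epsilon)_+\big\|_Q^2,
&&\widehat T^u=\big\|(\widehat\Phi^u/\hat\sigma_\epsilon+\hat\psi)_+\big\|_Q^2.
\end{align*}
Let $\hat F$ be the distribution function of $\widehat T^u$ given the data. The test rejects when $\widehat T>\hat c$, where
$\hat c=\sup\{x:\hat F(x)\le1-\alpha+\eta\}+\eta$.
\end{enumerate}

The population counterparts are $\phi_i=g_i-\nu$, $\sigma^2=E[\phi_i^2]$ and $\sigma_\epsilon(\ell)=\max\{\sigma(\ell),\epsilon\sigma(\ell_0)\}$. Let $\|\cdot\|_2$ be the $L_2$-norm under the law of $(T,X)$, and let $V_k(x)$ be the total variation of $\hat\gamma_k(\cdot,x)$ on $[0,1]$.

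\begin{assumption}[DML]\label{Adml}
For each $k$,
\begin{enumerate}[(i)]
\item $\|\hat\gamma_k-\gamma\|_2=o_p(1)$ and $\|\hat\lambda_k-\lambda\|_2=o_p(1)$;
\item $\sqrt n\,\|\hat\gamma_k-\gamma\|_2\|\hat\lambda_k-\lambda\|_2=o_p(1)$;
\item $n_k^{-1}\sum_{i\in I_k}V_k(X_i)=O_p(1)$ and $\sqrt n/M\to0$;
\item $\lambda$ and $\mathrm{var}(Y|T,X)$ are bounded;
\item $\|\sigma\|_Q<\infty$ and $\sigma(\ell_0)>0$.
\end{enumerate}
\end{assumption}

This is HHLL's Assumption 3.1 in the form in which their argument uses it. It spells out four points that the printed assumption leaves implicit.
\begin{enumerate}
\item HHLL print (i) and (ii) for $\hat p_k-p$, but apply them to $\hat\lambda_k-\lambda$ in their terms (R1-3) and (R2). The printed rates imply ours if $\hat p_k$ is bounded away from zero.
\item They require the total variation to be finite, but use it as $O_p(1)$ to bound the integration error. The condition on $M$ appears in their Lemma 3.1.
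\item Their floor $\epsilon\hat\sigma(\ell_0)$ keeps the denominators away from zero only if $\sigma(\ell_0)>0$.
\item The proof of their Lemma B.1 uses an envelope of $\phi_i$ with $2+\delta$ moments. This implies $\|\sigma\|_Q<\infty$.
\end{enumerate}
Section \ref{ex} shows that the theorem is false if any one of these points is omitted.

\begin{assumption}\label{AU}
The $U_i$ are i.i.d., independent of the data, with mean zero and variance one.
\end{assumption}

\begin{assumption}\label{AGMS}
$a_n,B_n\ge0$, $a_n\to\infty$, $a_n/\sqrt n\to0$ and $B_n\to\infty$.
\end{assumption}

HHLL also assume that $E|U_i|^{2+\delta}<\infty$, that $B_n$ is non-decreasing and that $B_n/a_n\to0$. We do not need these conditions. The following lemma is all that we use about the first-step estimators.

\begin{lemma}\label{Llin}
Under Assumptions \ref{Aunc} and \ref{Adml},
\begin{align}
\sqrt n\,\big\|\hat\nu-\nu-\En[\phi_i]\big\|_Q=o_p(1)\quad\text{and}\quad
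\En\big[\|\hat\phi_i-\phi_i\|_Q^2\big]=o_p(1).\label{lin}
\end{align}
Moreover, $\hat\nu(\ell)\pto\nu(\ell)$ and $\hat\sigma_\epsilon(\ell)\pto\sigma_\epsilon(\ell)>0$ for each $\ell$.
\end{lemma}

\begin{thm}[HHLL, Theorem 3.1]\label{main}
Under Assumptions \ref{Aunc}, \ref{Adml}, \ref{AU} and \ref{AGMS}:
\begin{enumerate}[(a)]
\item if $H_0$ holds, then $\lim_{n\to\infty}P(\widehat T>\hat c)$ exists and is at most $\alpha$;
\item if $H_1$ holds, then $\lim_{n\to\infty}P(\widehat T>\hat c)=1$.
\end{enumerate}
\end{thm}

Part (b) comes from a finite-sample bound. Let $E^u$ denote expectation given the data, and suppose $\hat\sigma(\ell_0)>0$. We have $E^u[\widehat\Phi^u(\ell)^2]=n^{-1}\sum_i\hat\phi_i(\ell)^2\le K\hat\sigma_\epsilon(\ell)^2$ and $\hat\psi\le0$. Hence $E^u[\widehat T^u]\le K\bar Q$, and Markov's inequality gives
\begin{align}
\hat c\le K\bar Q/(\alpha-\eta)+\eta.\label{cbound}
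\end{align}
This bound does not depend on Assumption \ref{Adml}.

\section{Examples on the Regularity Conditions}\label{ex}

This section is not used in the proof. For each of the four points listed after Assumption \ref{Adml}, we give a data generating process (DGP) that satisfies HHLL's printed assumptions and the other three points. In each, a true null is rejected with probability approaching one.

Throughout, $T$ is uniform on $[0,1]$ and independent of the covariates and potential outcomes, so $p=1$. Also $\mu=0$, $M=n$, and $X$ is constant except in DGP 4. The first-step estimators are nonrandom, so the $\hat g_i(\ell_0)$ are i.i.d. In each DGP they are not all equal with probability approaching one. Suppose their mean $m_n>0$ and variance $v_n$ satisfy
\begin{align}
nm_n^2/v_n\to\infty.\label{snr}
\end{align}
Then $\hat\nu(\ell_0)/m_n\pto1$ and $\hat\sigma^2(\ell_0)=O_p(v_n)$. Hence $\widehat T\pto\infty$, and (\ref{cbound}) forces rejection. It therefore suffices to check (\ref{snr}).

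\begin{enumerate}[{DGP} 1:]
\item (Rates for $\hat p_k$ only.) Let $Y(t)$ be a fair random sign that does not depend on $t$, and let $b=n^{-2/3}$. Set $(\hat\gamma_k,\hat p_k)=(-1,b)$ for $t\le b$ and $(0,1)$ otherwise. Both errors have $L_2$-norm at most $\sqrt b$, and $\sqrt n\,b\to0$. Here $m_n\to1$ and $v_n=O(1/b)$.

\item (Finite but growing variation.) Keep the same outcome. Let $\hat p_k=1$, and let $\hat\gamma_k$ be the indicator of the grid points in $(0,1/2)$. Both $L_2$-errors vanish, but $m_n\to1/2$ and $v_n=1$.

\item (Zero variance.) Let $Y(t)=0$, $\hat\gamma_k=-1/n$ and $\hat\lambda_k=1+n^{-1/4}w_{\ell_0}$. Then $n\hat g_i(\ell_0)=w_{\ell_0}(T_i)+n^{-1/4}+O(1/n)$ almost surely, so $nm_n^2/v_n\sim\sqrt n$.

\item (Infinite variance.) This adapts the unfavorable ``fair'' game of \cite{Feller}. Let $X\ge0$ satisfy $P(X>x)=1/(x\log^2x)$ for $x\ge e$. Let $Y(t)=(1-2t)(E[X]-X)$, and use the true nuisance functions. Then $\hat g_i(\ell_0)=\kappa_n(E[X]-X_i)$ with $\kappa_n\to1/2$. With probability approaching one no $X_i$ exceeds $b=n/\log n$, so we may replace $X_i$ by $\min\{X_i,b\}$. After this replacement, $m_n=\kappa_n/\log b$ and $v_n=O(b/\log^2b)$.
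\end{enumerate}

\section{Conclusion}\label{con}

We have proved size control and consistency of the HHLL test using second moments and a finite-dimensional central limit theorem. Studentization bounds the critical value, and summability of the weights reduces the null analysis to finitely many moments. The uniform weak convergence in HHLL's Lemma 3.1, which we neither use nor reprove, would be relevant to a supremum statistic. The Cram\'er-von Mises test does not require it.

\bigskip
\begin{center}{\Large APPENDIX}\end{center}
\appendix

\section{Proof of Lemma \ref{Lid}}\label{appA}

By the definition of $p$, for any $f$ with $E|f(T,X)|<\infty$,
\begin{align}
\int_0^1f(s,X)\,ds=E\big[1(T\in[0,1])\lambda(T,X)f(T,X)\,\big|\,X\big].\label{ipw}
\end{align}
As $\lambda$ is bounded, both terms of $g_i(\ell)$ are integrable. The second has mean zero. The first has mean $\nu(\ell)$ because $E[\gamma(s,X)]=\mu(s)$.

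Under $H_0$, $\nu(\ell)=\int_0^{1/q}\{\mu(t_2+s)-\mu(t_1+s)\}\,ds\le0$. Under $H_1$, pick $u<v$ with $\mu(u)>\mu(v)$. For large $q$, choose $\ell$ with $u\in[t_2,t_2+q^{-1}]$ and $v\in[t_1,t_1+q^{-1}]$. By continuity, $q\nu(\ell)\to\mu(u)-\mu(v)>0$. \hfill$\square$

\section{Appendix for Section \ref{test}}

Below, $C$ denotes constants that depend on neither $n$ nor $\ell$. By the conditional Markov inequality, a non-negative variable is $o_p(1)$, or $O_p(1)$, whenever a conditional expectation of it is.

\bigskip
\noindent\textbf{Proof of Lemma \ref{Llin}:}\\
Fix $k$, and let $E_k$ be expectation given the observations outside $I_k$. Put $\Delta=\hat\gamma_k-\gamma$ and $D=\hat\lambda_k-\lambda$; their $L_2$-norms are finite with probability approaching one. A subscript $i$ on a function of $(t,x)$ means evaluation at $(T_i,X_i)$. For $i\in I_k$ we have $\hat g_i-g_i=A_i+R_i$, where
\begin{align*}
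A_i(\ell)&=\int_0^1w_\ell(s)\Delta(s,X_i)\,ds-w_\ell(T_i)\lambda_i\Delta_i+w_\ell(T_i)D_i(Y_i-\gamma_i),\\
R_i(\ell)&=-w_\ell(T_i)\Delta_iD_i+\frac1M\sum_{m=1}^Mw_\ell(s_m)\hat\gamma_k(s_m,X_i)-\int_0^1w_\ell(s)\hat\gamma_k(s,X_i)\,ds.
\end{align*}

By (\ref{ipw}), the integral in $A_i(\ell)$ equals $E_k[w_\ell(T_i)\lambda_i\Delta_i|X_i]$. The last term of $A_i(\ell)$ has mean zero given $(T_i,X_i)$. Thus $E_k[A_i(\ell)]=0$. Since $|w_\ell|\le1$, Assumption \ref{Adml}(iv) gives $E_k[A_i(\ell)^2]\le C(\|\Delta\|_2^2+\|D\|_2^2)$. The $A_i$ are conditionally i.i.d., so
\begin{align}
E_k\Big\|n_k^{-1/2}\sum_{i\in I_k}A_i\Big\|_Q^2
=E_k\Big[n_k^{-1}\sum_{i\in I_k}\|A_i\|_Q^2\Big]
\le C\bar Q(\|\Delta\|_2^2+\|D\|_2^2)=o_p(1).\label{Abound}
\end{align}

The error of a Riemann sum is at most $1/M$ times the total variation of the integrand. The variation of $w_\ell$ is at most $4$, and $\sup_{s\in[0,1]}|\hat\gamma_k(s,x)|\le V_k(x)+\int_0^1|\hat\gamma_k(s,x)|\,ds$. Hence
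\begin{align*}
|R_i(\ell)|\le r_i:=|\Delta_iD_i|+\frac1M\Big(5V_k(X_i)+4\int_0^1|\hat\gamma_k(s,X_i)|\,ds\Big).
\end{align*}
Here $E_k|\Delta_iD_i|\le\|\Delta\|_2\|D\|_2$, and by (\ref{ipw}) the integral has conditional mean at most $C(E|Y|+\|\Delta\|_2)$. Assumption \ref{Adml}(i)--(iii) therefore gives
\begin{align}
\Big(n_k^{-1}\sum_{i\in I_k}r_i^2\Big)^{1/2}\le n_k^{-1/2}\sum_{i\in I_k}r_i=o_p(1).\label{Rbound}
\end{align}

Combining (\ref{Abound}) and (\ref{Rbound}) over the $K$ groups shows that $\sqrt n\|\En[\hat g_i-g_i]\|_Q$ and $\En[\|\hat g_i-g_i\|_Q^2]$ are $o_p(1)$. The first statement is the first part of (\ref{lin}). Since $E\|\En[\phi_i]\|_Q^2\le C\|\sigma\|_Q^2/n$, it implies $\|\hat\nu-\nu\|_Q=o_p(1)$. The second part of (\ref{lin}) now follows from $\hat\phi_i-\phi_i=(\hat g_i-g_i)-(\hat\nu-\nu)$.

As $Q(\ell)>0$, these limits also hold at each $\ell$. Finally,
$|\hat\sigma-\En[\phi_i^2]^{1/2}|\le\En[(\hat\phi_i-\phi_i)^2]^{1/2}$, so the law of large numbers gives $\hat\sigma(\ell)\pto\sigma(\ell)$. Hence $\hat\sigma_\epsilon(\ell)\pto\sigma_\epsilon(\ell)\ge\epsilon\sigma(\ell_0)>0$. \hfill$\square$

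\bigskip
\noindent\textbf{Proof of Theorem \ref{main}:}\\
For part (b), Lemma \ref{Lid} provides an $\ell$ with $\nu(\ell)>0$. By Lemma \ref{Llin},
$\widehat T\ge nQ(\ell)(\hat\nu(\ell)/\hat\sigma_\epsilon(\ell))_+^2\pto\infty$, while $\hat c$ is bounded by (\ref{cbound}).

For part (a), assume $H_0$, so that $\nu\le0$. Steps 1 and 2 prove size control. Step 3 is needed only to replace $\limsup$ by $\lim$.

\medskip
\noindent\emph{Step 1: The statistic and two bootstrap replicates.}
Let $\Phi_1,\Phi_2$ be versions of $\widehat\Phi^u$ built from independent multiplier sequences $(U_{i1})$ and $(U_{i2})$, and let $\psi_1=\psi_2=\hat\psi$. Let $\Phi_0=\sqrt n(\hat\nu-\nu)$ and $\psi_0=\sqrt n\,\nu/\hat\sigma_\epsilon$. All three shifts $\psi_j$ are non-positive. Define
\begin{align*}
\widehat T_j=\big\|(\Phi_j/\hat\sigma_\epsilon+\psi_j)_+\big\|_Q^2,\qquad j=0,1,2,
\end{align*}
so that $\widehat T_0=\widehat T$. Put $W_0=\sqrt n\,\En[\phi_i]$ and $W_j=n^{-1/2}\sum_iU_{ij}\phi_i$ for $j=1,2$. Then $\|\Phi_j-W_j\|_Q=o_p(1)$ by (\ref{lin}), where for $j=1,2$ we use $E^u\|\Phi_j-W_j\|_Q^2\le K\En[\|\hat\phi_i-\phi_i\|_Q^2]$.

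The vector $(1,U_{i1},U_{i2})$ is independent of $Z_i$, and its second-moment matrix is the identity. Apply the multivariate central limit theorem to finitely many coordinates of $(\phi_i,U_{i1}\phi_i,U_{i2}\phi_i)$ in each of the $K$ independent groups. It shows that the finite-dimensional distributions of $(W_0,W_1,W_2)$, and so of $(\Phi_0,\Phi_1,\Phi_2)$, converge to those of $(G_0,G_1,G_2)$. Here the $G_j$ are independent centered Gaussian families on $\cL$ with covariance $E[\phi_i(\ell)\phi_i(\ell')]$.

If $\nu(\ell)=0$, every $\psi_j(\ell)$ is zero with probability approaching one, because $a_n\to\infty$. If $\nu(\ell)<0$, every $\psi_j(\ell)\pto-\infty$, because $a_n/\sqrt n\to0$ and $B_n\to\infty$. Let $\cL_J$ be the finite set of indices with $q\le J$. The partial sums of the $\widehat T_j$ over $\cL_J$ therefore converge jointly in distribution to the corresponding partial sums of
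\begin{align*}
S_j=\sum_{\ell:\,\nu(\ell)=0}Q(\ell)\big(G_j(\ell)/\sigma_\epsilon(\ell)\big)_+^2.
\end{align*}
The $S_j$ are i.i.d., with mean at most $\bar Q$. Since $\psi_j\le0$, the remaining terms of $\widehat T_j$ add up to at most
\begin{align*}
\frac{2}{\epsilon^2\hat\sigma^2(\ell_0)}\Big(\|\Phi_j-W_j\|_Q^2+\sum_{\ell\notin\cL_J}Q(\ell)W_j(\ell)^2\Big).
\end{align*}
The last sum has mean at most $C\sum_{\ell\notin\cL_J}Q(\ell)\sigma^2(\ell)$, which tends to zero as $J\to\infty$. By Markov's inequality, letting $n\to\infty$ and then $J\to\infty$ yields\footnote{We use the standard approximation rule for random vectors \citep[Theorem 3.2]{Bill}. Suppose $\xi_{n}^J\dto\xi^J$ for each $J$, $\xi^J\dto\xi$, and $\lim_J\limsup_nP(|\xi_n-\xi_n^J|>\delta)=0$ for each $\delta>0$. Then $\xi_n\dto\xi$.}
\begin{align}
(\widehat T_0,\widehat T_1,\widehat T_2)\dto(S_0,S_1,S_2).\label{joint}
\end{align}

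\medskip
\noindent\emph{Step 2: Size control.}
Let $F$ be the distribution function of $S_0$. At each of its continuity points $x$, (\ref{joint}) gives
\begin{align*}
E[\hat F(x)]=P(\widehat T_1\le x)\to F(x),\qquad
E[\hat F(x)^2]=P(\widehat T_1\le x,\widehat T_2\le x)\to F(x)^2.
\end{align*}
Thus $\hat F(x)\pto F(x)$. Let $c=\min\{x:F(x)\ge1-\alpha+\eta\}\ge0$, and take any continuity point $x\in(c-\eta,c)$. As $F(x)<1-\alpha+\eta$, we have $\hat c\ge x+\eta$ with probability approaching one. Consequently,
\begin{align}
\limsup_{n\to\infty}P(\widehat T>\hat c)\le P(S_0\ge x+\eta)\le1-F(c)\le\alpha-\eta.\label{size}
\end{align}

\medskip
\noindent\emph{Step 3: Existence of the limit.}\footnote{The two properties of $F$ proved here are instances of general facts about convex functionals of Gaussian vectors; see \cite{DLS}.}
Call $\ell$ active if $\nu(\ell)=0$ and $\sigma(\ell)>0$. If no index is active, then $S_0=0$, and the first inequality in (\ref{size}) shows that the limit is zero.

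Otherwise, take any active $\ell$ and regress $G_0$ on the standard normal variable $\xi=G_0(\ell)/\sigma(\ell)$. This gives $G_0=\xi v+G^\perp$, where $|v|\le\sigma$, $G^\perp(\ell)=0$, and $G^\perp$ is independent of $\xi$. Given $G^\perp$, we thus have $S_0=h(\xi)$, where $h(t)$ is a positive multiple of $t_+^2$ plus a finite non-negative convex function. In particular, $h$ is continuous, is strictly convex on $(0,\infty)$, and tends to infinity as $t\to\infty$.

By strict convexity, $h$ takes each value at most twice on $(0,\infty)$. So $P(S_0=x,\,G_0(\ell)>0)=0$ for every $x$. A union over the active $\ell$ shows that $F$ is continuous on $(0,\infty)$.

Since $F(c)>0$, with positive probability $h$ takes some value not exceeding $c$. On that event, $\{t:c<h(t)<x\}$ is open and non-empty for each $x>c$. Hence $F(x)>F(c)\ge1-\alpha+\eta$, and so $\hat c\le x+\eta$ with probability approaching one. Together with Step 2, this gives $\hat c\pto c+\eta$, which is a continuity point of $F$. Therefore $P(\widehat T>\hat c)\to1-F(c+\eta)$, and (\ref{size}) completes the proof. \hfill$\square$

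\end{document}
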